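# Optimality conditions for nonlinear dominance constraints by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality theorem of Dentcheva and Ruszczyński for concave stochastic optimization problems with second order dominance constraints on bounded intervals. Under their uniform dominance condition, the utility functions and the bounded random multipliers are obtained together, by separating the origin from one open convex set. The proof uses no subdifferential calculus, no measurable selection, and no topology on the decision space.

**Key words.** Stochastic Programming – Stochastic Dominance – Lagrange Multipliers – Separation – Duality

## 1. Introduction

A dominance constraint asks that a random outcome be at least as good as a benchmark for all risk-averse decision makers. Dentcheva and Ruszczyński introduced such constraints in [2] and showed that their Lagrange multipliers are utility functions. In [3] they treated several outcomes depending nonlinearly on the decision. A recent account of the field is [4].

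For an integrable random variable $X$, put

$$F_2(X;\eta)=\int_{-\infty}^{\eta}P[X\le\alpha]\,d\alpha,\qquad \eta\in\mathbb R. \tag{1}$$

Second order dominance of $X$ over $Y$ means that $F_2(X;\cdot)\le F_2(Y;\cdot)$. As in [3], we impose this inequality on bounded intervals $[a_i,b_i]$:

$$\max\ \mathbb E[H(z)] \tag{2}$$

$$\text{subject to }\ F_2(G_i(z);\eta)\le F_2(Y_i;\eta)\quad\text{for all }\eta\in[a_i,b_i],\quad i=1,\dots,m, \tag{3}$$

$$z\in Z. \tag{4}$$

Throughout, $Z$ is a convex subset of a real vector space and $Y_i\in\mathcal L_1=\mathcal L_1(\Omega,\mathcal F,P;\mathbb R)$. The operators $H,G_i:Z\to\mathcal L_1$ are concave with respect to the almost sure order. These assumptions are weaker than those of [3], where the space is separable and locally convex and the operators are continuous.

The main result of [3], Theorem 2 there, concerns a split form of this problem with additional constraints $X_i\le G_i(z)$ a.s. Under a uniform dominance condition, it characterizes the solutions by utility functions $u_i$ and multipliers $\theta_i\in\mathcal L_\infty$.

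The nonnegative cone of an infinite-dimensional $\mathcal L_1$ has no interior points, and for this reason the proof in [3] has two stages. An abstract multiplier rule first gives the $u_i$. An auxiliary theorem then gives the $\theta_i$, using Levin's extension of Strassen's theorem, a nonsmooth chain rule, and a weak* measurable selection. Later work on compositions of monotone convex functionals with convex operators [11, 5] offers other routes to the second stage. For instance, [5, Thm. 1.2] derives a chain rule on Banach spaces from the theory of subgradients of lattice-valued operators.

Our proof has no second stage. A perturbation of the constraint $X_i\le G_i(z)$ can be absorbed by the free variable $X_i$, and this changes $F_2(X_i;\cdot)$ by at most the $\mathcal L_1$-norm of the perturbation. Hence the set that one has to separate from the origin is open, even when the cone has empty interior. A single separating functional then contains both multipliers.

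Obtaining multipliers by separation is classical [6, Ch. 8]. So is the idea, due to Rockafellar [8] and Robinson [7], of requiring interior points of the set of admissible perturbations rather than of the cone; see also [1]. The splitting, the Lagrangian, and the correspondence between measures and utility functions come from [2, 3], and we reprove what we need of them. Our contribution is the observation that both groups of constraints can be dualized at once. We have not seen it in the literature, although we have not been able to compare it with the proofs in the monograph [4].

Section 2 sets up the split problem. Section 3 proves the theorem; Remark 1 there corrects a misprint in the definition of the utility functions. Section 4 deduces duality and decomposition.

## 2. The split variable formulation

Relations between random variables are understood almost surely. Relations between functions on $[a_i,b_i]$ are understood at every point, and relations between vectors componentwise. The space $\mathcal C([a,b])$ carries the maximum norm. We write $G=(G_1,\dots,G_m)$ and $\mathcal C=\mathcal C([a_1,b_1])\times\dots\times\mathcal C([a_m,b_m])$.

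Besides elementary integration theory, we use two textbook facts.

* *Separation* [9, Thm. 3.4]. If $S$ is a nonempty open convex subset of a real normed space and $0\notin S$, then some continuous linear functional is strictly negative on $S$.
* *Representation* [10, Thms. 2.14, 6.16]. A nonnegative linear functional on $\mathcal C([a,b])$ is the integral with respect to a finite nonnegative Borel measure. A nonnegative continuous linear functional on $\mathcal L_1$ has the form $W\mapsto\mathbb E[\theta W]$ with $\theta\in\mathcal L_\infty$, $\theta\ge0$.

Tonelli's theorem turns (1) into the familiar formula

$$F_2(X;\eta)=\mathbb E[(\eta-X)_+]. \tag{5}$$

For $X\in\mathcal L_1^m$ define the slacks $\Gamma(X)=(\Gamma_1(X_1),\dots,\Gamma_m(X_m))$ by

$$\Gamma_i(X_i)(\eta)=F_2(Y_i;\eta)-F_2(X_i;\eta),\qquad\eta\in[a_i,b_i].$$

**Lemma 1.** *Each $\Gamma_i$ is a concave nondecreasing operator from $\mathcal L_1$ to $\mathcal C([a_i,b_i])$, and $\|\Gamma_i(V)-\Gamma_i(V')\|\le\mathbb E|V-V'|$ for all $V,V'\in\mathcal L_1$.*

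*Proof.* The function $(\eta-t)_+$ is convex and nonincreasing in $t$, and it is 1-Lipschitz in each variable. Apply (5). □

The split problem of [3] is

$$\max\ \mathbb E[H(z)] \tag{6}$$

$$\text{subject to }\ \Gamma(X)\ge0, \tag{7}$$

$$X\le G(z), \tag{8}$$

$$z\in Z,\quad X\in\mathcal L_1^m. \tag{9}$$

Since $\Gamma$ is nondecreasing, every feasible pair $(z,X)$ remains feasible when $X$ is replaced by $G(z)$. Thus (2)–(4) and (6)–(9) have the same feasible decisions $z$ and the same supremum, which we denote by $v$.

## 3. Optimality

Let $\mathcal U_1([a,b])$ be the cone of concave nondecreasing functions $u:\mathbb R\to\mathbb R$ that vanish on $[b,\infty)$ and are affine, with some slope $c\ge0$, on $(-\infty,a]$. Put $\mathcal U_1^m=\mathcal U_1([a_1,b_1])\times\dots\times\mathcal U_1([a_m,b_m])$.

**Lemma 2.** *A function $u$ belongs to $\mathcal U_1([a,b])$ if and only if*

$$u(t)=-\int_{[a,b]}(\eta-t)_+\,d\mu(\eta),\qquad t\in\mathbb R, \tag{10}$$

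*for some finite nonnegative Borel measure $\mu$ on $[a,b]$. In this case*

$$\mathbb E[u(V)]=-\int_{[a,b]}F_2(V;\eta)\,d\mu(\eta)\qquad\text{for all }V\in\mathcal L_1. \tag{11}$$

*Proof.* For $\eta\in[a,b]$ the function $t\mapsto-(\eta-t)_+$ lies in $\mathcal U_1([a,b])$, and integration with respect to $\mu$ preserves the defining properties.

Conversely, let $u\in\mathcal U_1([a,b])$. Its left derivative is nonincreasing and left-continuous, equals $c$ on $(-\infty,a]$, and vanishes on $(b,\infty)$. Hence $u'_-(\tau)=\mu([\tau,\infty))$ for a finite nonnegative measure $\mu$ carried by $[a,b]$. By Tonelli's theorem,

$$-u(t)=\int_t^\infty\mu([\tau,\infty))\,d\tau=\int_{[a,b]}(\eta-t)_+\,d\mu(\eta).$$

Formula (11) follows from (10) and (5), again by Tonelli's theorem. □

For $z\in Z$, $X\in\mathcal L_1^m$, $u\in\mathcal U_1^m$ and $\theta\in\mathcal L_\infty^m$, the Lagrangian of [3] is

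$$L(z,X,u,\theta)=\mathbb E\Big[H(z)+\sum_{i=1}^m\Big(u_i(X_i)-u_i(Y_i)+\theta_i\big(G_i(z)-X_i\big)\Big)\Big].$$

If $\mu_i$ represents $u_i$ as in (10), then (11) gives

$$L(z,X,u,\theta)=\mathbb E[H(z)]+\sum_{i=1}^m\int\Gamma_i(X_i)\,d\mu_i+\sum_{i=1}^m\mathbb E\big[\theta_i\big(G_i(z)-X_i\big)\big]. \tag{12}$$

**Lemma 3.** *If $(z,X)$ is feasible, $u\in\mathcal U_1^m$ and $0\le\theta\in\mathcal L_\infty^m$, then $L(z,X,u,\theta)\ge\mathbb E[H(z)]$. Equality holds exactly when $\mathbb E[u_i(X_i)]=\mathbb E[u_i(Y_i)]$ and $\theta_i(G_i(z)-X_i)=0$ for all $i$.*

*Proof.* All $2m$ integrands in the two sums in (12) are nonnegative, and $\int\Gamma_i(X_i)\,d\mu_i=\mathbb E[u_i(X_i)]-\mathbb E[u_i(Y_i)]$. □

**Definition 1** ([3])**.** The *uniform dominance condition* holds if, for some $\tilde z\in Z$,

$$\min_{\eta\in[a_i,b_i]}\Gamma_i(G_i(\tilde z))(\eta)>0,\qquad i=1,\dots,m.$$

The next proposition produces both multipliers.

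**Proposition 1.** *Suppose that the uniform dominance condition holds and $v<\infty$. Then there are $\hat u\in\mathcal U_1^m$ and $0\le\hat\theta\in\mathcal L_\infty^m$ such that*

$$L(z,X,\hat u,\hat\theta)\le v\qquad\text{for all }(z,X)\in Z\times\mathcal L_1^m. \tag{13}$$

*Proof.* The pair $(\tilde z,G(\tilde z))$ is feasible, so $\mathbb E[H(\tilde z)]\le v<\infty$. Let $S$ be the set of all $(r,g,W)\in\mathbb R\times\mathcal C\times\mathcal L_1^m$ such that

$$r<\mathbb E[H(z)]-v,\qquad g<\Gamma(X),\qquad W\le G(z)-X \tag{14}$$

for some $(z,X)\in Z\times\mathcal L_1^m$. The three right-hand sides are concave in $(z,X)$, so $S$ is convex. By the definition of $v$, we have $0\notin S$. The choice $(z,X)=(\tilde z,G(\tilde z))$ shows that $(r_0,0,0)\in S$ for $r_0=\mathbb E[H(\tilde z)]-v-1<0$.

*The set $S$ is open.* Suppose that (14) holds. For another triple $(r',g',W')$ put

$$X'=X+W-W'.$$

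Then $W'\le G(z)-X'$. The two strict inequalities in (14) hold with a positive margin, because the intervals are compact. By Lemma 1, $\|\Gamma_i(X_i')-\Gamma_i(X_i)\|\le\mathbb E|W_i-W_i'|$. Therefore every $(r',g',W')$ close enough to $(r,g,W)$ satisfies (14) with the pair $(z,X')$.

Take a continuous linear functional $\ell$ with $\ell<0$ on $S$. Since $\ell(r_0,0,0)<0$ and $r_0<0$, we can scale it so that $\ell(1,0,0)=1$. If $g\ge0$ and $W\ge0$, then $(r_0,-tg,-tW)\in S$ for all $t>0$, which forces $\ell(0,g,W)\ge0$. Consequently,

$$\ell(r,g,W)=r+\sum_{i=1}^m\int g_i\,d\hat\mu_i+\sum_{i=1}^m\mathbb E[\hat\theta_iW_i]$$

with finite nonnegative measures $\hat\mu_i$ and with $0\le\hat\theta_i\in\mathcal L_\infty$. Define $\hat u_i$ from $\hat\mu_i$ by (10).

For every $(z,X)\in Z\times\mathcal L_1^m$, the point $\big(\mathbb E[H(z)]-v,\ \Gamma(X),\ G(z)-X\big)$ is a limit of points of $S$: subtract $\varepsilon>0$ from its first two entries. Hence $\ell\le0$ at this point. By (12), this is (13). □

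We can now prove [3, Thm. 2].

**Theorem 1.** *Let the uniform dominance condition hold, and let $(\hat z,\hat X)$ solve (6)–(9). Then there are $\hat u\in\mathcal U_1^m$ and $0\le\hat\theta\in\mathcal L_\infty^m$ for which*

$$L(\hat z,\hat X,\hat u,\hat\theta)=\max_{(z,X)\in Z\times\mathcal L_1^m}L(z,X,\hat u,\hat\theta), \tag{15}$$

$$\mathbb E[\hat u_i(\hat X_i)]=\mathbb E[\hat u_i(Y_i)],\qquad i=1,\dots,m, \tag{16}$$

$$\hat\theta_i\big(\hat X_i-G_i(\hat z)\big)=0\quad\text{a.s.},\qquad i=1,\dots,m. \tag{17}$$

*Conversely, with or without the uniform dominance condition, a feasible pair $(\hat z,\hat X)$ that satisfies (15)–(17) for some $\hat u\in\mathcal U_1^m$ and $0\le\hat\theta\in\mathcal L_\infty^m$ solves (6)–(9).*

*Proof.* Here $v=\mathbb E[H(\hat z)]$ is finite, so we can take $(\hat u,\hat\theta)$ from Proposition 1. Lemma 3 and (13) give

$$v=\mathbb E[H(\hat z)]\le L(\hat z,\hat X,\hat u,\hat\theta)\le v.$$

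Both inequalities are thus equalities. The first yields (16)–(17), by Lemma 3. The second yields (15), by (13).

For the converse, let $(z,X)$ be feasible. Lemma 3 and (15)–(17) give

$$\mathbb E[H(z)]\le L(z,X,\hat u,\hat\theta)\le L(\hat z,\hat X,\hat u,\hat\theta)=\mathbb E[H(\hat z)].\qquad\square$$

**Remark 1.** The manuscript of [3] prints $c>0$ in the definition of $\mathcal U_1([a,b])$, but its proof identifies this cone with all nonnegative measures, including zero. Allowing $c=0$ adds only the function $u\equiv0$, and the theorem is false without it.

Indeed, let $m=1$, let $Z$ be a single point, and take $H=0$, $G=1$, $Y=-1$, $[a,b]=[0,1]$. The uniform dominance condition holds, and $\hat X=1$ is optimal. Condition (16) reads $0=\hat u(0)-c$. Since $\hat u(0)\le0$, it forces $c=0$.

## 4. Duality and decomposition

Nothing in this section is needed for Theorem 1. We show that the duality theorem of [3] and the relations obtained in the second stage of its proof follow as well. The dual problem is

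$$\min\big\{D(u,\theta):u\in\mathcal U_1^m,\ 0\le\theta\in\mathcal L_\infty^m\big\},\qquad D(u,\theta)=\sup_{(z,X)\in Z\times\mathcal L_1^m}L(z,X,u,\theta). \tag{18}$$

**Theorem 2.** *Suppose that the uniform dominance condition holds and $v<\infty$. Then the minimum in (18) is attained and equals $v$, whether or not (6)–(9) has a solution. For any solution $(\hat u,\hat\theta)$ of (18), a feasible pair $(\hat z,\hat X)$ is optimal if and only if it satisfies (15)–(17).*

*Proof.* By Lemma 3, $D\ge v$ at every feasible point of (18). Proposition 1 supplies a point where $D\le v$. The solutions of (18) are therefore exactly its feasible points satisfying (13), and the proof of Theorem 1 applies to each of them. □

**Corollary 1.** *Under the assumptions of Theorem 2, let $\hat z$ solve (2)–(4) and let $(\hat u,\hat\theta)$ solve (18). Then $\hat z$ maximizes $\mathbb E\big[H(z)+\sum_{i}\hat\theta_iG_i(z)\big]$ over $Z$. Moreover, almost surely $\hat\theta_i$ is a supergradient of $\hat u_i$ at $G_i(\hat z)$, for $i=1,\dots,m$.*

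*Proof.* The pair $(\hat z,G(\hat z))$ solves (6)–(9), so it satisfies (15). The Lagrangian is the sum of a function of $z$ and of functions of the individual $X_i$. This proves the first claim. It also shows that $V=G_i(\hat z)$ maximizes $\mathbb E[\hat u_i(X_i)-\hat\theta_iX_i]$ over $X_i\in\mathcal L_1$.

For a rational $t$, consider the event on which $\hat u_i(t)-\hat\theta_it>\hat u_i(V)-\hat\theta_iV$. It has probability zero, since otherwise replacing $V$ by $t$ on it would increase the expectation. As $\hat u_i$ is continuous, we conclude that almost surely

$$\hat u_i(t)\le\hat u_i(V)+\hat\theta_i(t-V)\qquad\text{for all }t\in\mathbb R.\qquad\square$$

## References

1. J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.
2. D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization* 14 (2003) 548–566.
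3. D. Dentcheva and A. Ruszczyński, Optimality and duality theory for stochastic optimization problems with nonlinear dominance constraints, *Mathematical Programming* 99 (2004) 329–350. (Theorem numbers refer to the authors' manuscript.)
4. D. Dentcheva and A. Ruszczyński, *Risk-Averse Optimization and Control: Theory and Methods*, Springer, Cham, 2024.
5. D. Dentcheva and A. Ruszczyński, Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization, arXiv:2511.05348, 2025.
6. D.G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.
7. S.M. Robinson, Regularity and stability for convex multivalued functions, *Mathematics of Operations Research* 1 (1976) 130–143.
8. R.T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.
9. W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.
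10. W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.
11. A. Ruszczyński and A. Shapiro, Optimization of convex risk functions, *Mathematics of Operations Research* 31 (2006) 433–452.
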